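# Critical Degeneracy for Uniqueness of Closed-loop Equilibria in Semi-linear Time-Inconsistent McKean–Vlasov Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei and Zhu solve semi-linear time-inconsistent McKean–Vlasov problems with possibly degenerate noise by working with affine strategies. We ask when uniqueness holds among all continuous feedbacks that are Lipschitz in the state. Consider a scalar problem with quadratic effort cost, linear terminal reward, any smooth non-exponential discount, and squared volatility $|t-t_*|^q$ for a suitable instant $t_*$. We prove that its equilibrium is unique if $q\le3$, and that there is a continuum of equilibria with different distribution curves if $q>3$. We also give a family of hypoelliptic systems with constant coefficients, positive definite quadratic costs and arbitrarily strong dissipation. Its equilibrium is unique in dimensions one and two, and there is a continuum of equilibria in every higher dimension. The additional equilibria come from classical solutions of the equilibrium HJB equation. For general semi-linear problems, an affine equilibrium strategy for a given distribution curve is the only one whenever the reciprocal of the ellipticity constant lies in $L^r(0,T)$ for some $r>1/3$. The exponent $1/3$ cannot be lowered.

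## 1 Introduction

Let $W$ be a standard Brownian motion on a filtered probability space whose initial $\sigma$-field is rich enough to carry any initial law. We consider the semi-linear McKean–Vlasov system in $\mathbb R^d$
$$
\begin{cases}dX(t)=[A(t)X(t)+B(t)u(t)+a(t,\rho(t))]\,dt+b(t,\rho(t))\,dW(t),\\ \rho(t)=\operatorname{law}(X(t)),\qquad \rho(0)=\gamma,\end{cases}\tag{1.1}
$$
with controls in $\mathbb R^l$. Given a distribution curve $\mu$, replace $\rho$ by $\mu$ in the coefficients. The decision maker of time $\tau$ then evaluates a control by
$$
\begin{aligned}J^\mu(\tau;t,x;u)=\mathbf E_{t,x}\Big[&\int_t^T\big(\langle X,Q(\tau;s)X\rangle+\langle u,R(\tau;s)u\rangle+F(\tau;s,\mu(s))\big)ds\\&+\langle X(T),G(\tau)X(T)\rangle+2\langle g(\tau),X(T)\rangle+H(\tau;\mu(T))\Big].\end{aligned}\tag{1.2}
$$
The dependence on $\tau$ makes the problem time-inconsistent. A closed-loop equilibrium is a feedback that is locally optimal for every decision maker and that reproduces the curve $\mu$.

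Yong [Y] derived the equilibrium Hamilton–Jacobi–Bellman (HJB) equation for distribution-independent problems and solved it for non-degenerate, uncontrolled noise. Mei and Zhu [MZ] extended this theory to McKean–Vlasov dynamics. For general costs they verify their hypotheses under uniform ellipticity. For (1.1)–(1.2) with $g=0$ they drop ellipticity, take $W$ scalar, and obtain a unique equilibrium under strong dissipation [MZ, Theorem 5.7]. That proof runs through Riccati equations and compares affine strategies only, although all Lipschitz feedbacks are admissible.

Later work on linear-quadratic closed-loop equilibria, such as [CCPW, MW, Q], also concerns linear or affine strategies. Uniqueness of open-loop equilibria is a different question, treated in [HJZ]. Existence for time-inconsistent mean-field games is studied in [BWYZ, WZ]. On an infinite horizon, multiplicity is well known and reflects the absence of a terminal condition [K, EL].

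The closest results are those of Lü, Ma and Wang. For smooth bounded data they prove global well-posedness under uniform ellipticity [LMW1]. In [LMW2] they allow degenerate noise, with bounded data and a compact control set. They give sufficient conditions for uniqueness, and they show that each non-multiplicative discount admits a smooth model with two classical solutions. To our knowledge, non-uniqueness was not known for a finite-horizon linear-quadratic problem whose noise is hypoelliptic or vanishes at one instant only. Nor had a critical order of vanishing been identified.

In this paper we show how far ellipticity can be relaxed.

* For a scalar effort problem with any non-exponential discount, any Lipschitz interaction in the drift, and $b(t)^2=|t-t_*|^q$ at a suitable $t_*$, **the equilibrium is unique if and only if $q\le3$** (Theorem 5.2). For example, $b(t)=(t-t_*)^2$ gives a continuum of equilibria under hyperbolic discounting, for every $t_*\in(0,T)$.
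* For a damped chain of $d$ integrators with scalar noise and explicit weights satisfying the assumptions of [MZ, Section 5], **the equilibrium is unique if and only if $d\le2$** (Theorem 5.4). This holds however short the horizon and however strong the dissipation.
* For general coefficients and fixed $\mu$, an affine equilibrium strategy is the only one if $bb^\top\ge\lambda(t)I$ and $\int_0^T\lambda^{-r}dt<\infty$ for some $r>1/3$ (Theorem 3.3). This fails for every $r<1/3$.

The exponent 3 has a simple source. At time $t_*-t$, time-inconsistency has amplified a perturbation of frequency $n$ by about $\exp(n^{1/2}t)$, while the noise has damped it by about $\exp(-n^2t^{q+1})$. The net gain is unbounded exactly when $q>3$. This instability does not by itself give a second solution, because the linearized equation has only the zero periodic solution with zero data. We use the quadratic terms to let each frequency be generated by much higher ones.

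Cascades from infinite frequency go back to the counterexamples of Cohen and Pliś to unique continuation; see [H, §13.6]. Nonlinear versions appear in [C, CP, CDP], and Métivier [M] showed that smooth solutions of analytic nonlinear Cauchy problems need not be unique. We borrow this general idea, but use no result from these papers.

Section 2 defines equilibria and Section 3 proves the general uniqueness theorem. Section 4 constructs nonzero solutions with zero data for a model equation. Section 5 applies them to the control problem, and Section 6 contains concluding remarks.

### 1.1 Notations and Preliminaries

We write $\mathscr P_2$ for the Wasserstein space on $\mathbb R^d$ and put $\mathscr M=C([0,T],\mathscr P_2)$. The initial law $\gamma$ belongs to $\mathscr P_2$. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$, and $C$ is a positive constant that may change from line to line.

The class $\mathscr U$ consists of the continuous maps $u:[0,T]\times\mathbb R^d\to\mathbb R^l$ that are Lipschitz in $x$, uniformly in $t$. This is the class of [MZ], with continuity in time added.

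A *discount function* is a smooth, positive, nonincreasing function $h$ on $\mathbb R$ with $h(0)=1$. Only its values on $[0,T]$ affect the problem. It is *hyperbolic* if $h(r)=1/(1+r)$ for $r\ge0$.

## 2 Semi-linear Problem and Equilibrium

The following assumption is in force throughout.

**Assumption 2.1.** All coefficients in (1.1)–(1.2) are continuous. The functions $a,b$ are Lipschitz in $\rho$ and $Q,R,G,g$ are Lipschitz in $\tau$, uniformly in the other variables. The matrices $Q,R,G$ are symmetric, and $R\ge\varepsilon_0I$ for some $\varepsilon_0>0$.

When $\mu$ is fixed we write $a(t)$, $b(t)$ and $J$ for $a(t,\mu(t))$, $b(t,\mu(t))$ and $J^\mu$. The terms $F$ and $H$ then depend on neither the state nor the control, so we omit them. Let $w\oplus_\varepsilon u$ denote the control that uses $w$ on $[t,t+\varepsilon)$ and the feedback $u$ afterwards.

**Definition 2.2.** A map $u\in\mathscr U$ is an *equilibrium strategy for $\mu$* if
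$$
\liminf_{\varepsilon\downarrow0}\frac{J(t;t,x;w\oplus_\varepsilon u)-J(t;t,x;u)}{\varepsilon}\ge0\tag{2.1}
$$
for all $t<T$, all $x\in\mathbb R^d$ and all constant $w\in\mathbb R^l$. The pair $(\mu,u)$ is an *equilibrium* if, in addition, $\mu$ is the distribution curve of (1.1) under $u$.

The definitions in [MZ, Sections 4 and 6] require a solution of the HJB equation, or (2.1) for all square-integrable deviations. Our uniqueness results use only Definition 2.2. The equilibria that we construct meet both stronger requirements.

For $0\le\tau\le t\le T$, the equilibrium HJB equation for $\Theta(\tau;t,x)$ is
$$
\begin{cases}\Theta_t+\frac12\operatorname{Tr}(bb^\top D^2\Theta)+\langle Ax+Bu+a,D\Theta\rangle+\langle x,Q(\tau;t)x\rangle+\langle u,R(\tau;t)u\rangle=0,\\
\Theta(\tau;T,x)=\langle x,G(\tau)x\rangle+2\langle g(\tau),x\rangle,\\
u(t,x)=-\frac12R(t;t)^{-1}B(t)^\top D\Theta(t;t,x).\end{cases}\tag{2.2}
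$$
Define the *defect*
$$
\Delta(\tau;t,x)=B(t)^\top D\Theta(\tau;t,x)+2R(\tau;t)u(t,x).\tag{2.3}
$$
The last line of (2.2) says that $\Delta(t;t,x)=0$. We call a solution *regular* if it is $C^{1,2}$ in $(t,x)$, $D\Theta$ grows at most linearly, $u\in\mathscr U$, and
$$
|\Delta(\tau;t,x)|\le C(t-\tau)(1+|x|).\tag{2.4}
$$

Suppose that $u\in\mathscr U$, and that $\Theta$ is a $C^{1,2}$ solution of the first two lines of (2.2) whose gradient grows at most linearly. Let $w$ be a square-integrable control with state $X$, and put $z=w-u(s,X)$. Itô's formula gives
$$
J(\tau;t,x;w)-\Theta(\tau;t,x)=\mathbf E\int_t^T\big[\langle z,\Delta(\tau;s,X)\rangle+\langle z,R(\tau;s)z\rangle\big]ds.\tag{2.5}
$$
This yields the usual verification result.

**Lemma 2.3.** *Let $u$ come from a regular solution. For all small $\varepsilon$ and all square-integrable controls $w$,*
$$J(t;t,x;w\oplus_\varepsilon u)\ge J(t;t,x;u)-C\varepsilon^3(1+|x|^2).$$

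*Proof.* By (2.5), $\Theta$ is the cost of $u$. Put $E=\mathbf E\int_t^{t+\varepsilon}|z|^2ds$. On $[t,t+\varepsilon]$ we have $\mathbf E|X(s)|^2\le C(1+|x|^2+\varepsilon E)$. By (2.4), (2.5) and Young's inequality, the deviation changes the cost by at least $\frac12\varepsilon_0E-C\varepsilon^3(1+|x|^2+\varepsilon E)$. ∎

## 3 Uniqueness among Lipschitz Strategies

Fix $\mu$, and suppose that $\bar u(t,x)=K(t)x+k(t)$ is an equilibrium strategy for $\mu$. Let $\bar\Theta$ be its cost and put $\hat A=A+BK$. Let $\bar X_s=\bar X_s^{t,x}$ be the Gaussian state process under $\bar u$.

Let $u$ be any equilibrium strategy for $\mu$. Put $\Theta(\tau;t,x)=J(\tau;t,x;u)$ and $v=\bar u-u$. We do not assume that $\Theta$ is differentiable.

**Lemma 3.1.** *Let $t<T$.*

1. *For every $z\in\mathbb R^l$, the derivative of $\Theta(t;t,\cdot)$ in the direction $B(t)z$ exists everywhere and equals $-2\langle R(t;t)u(t,x),z\rangle$.*
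2. *The defect (2.3) is defined for almost every $x$ and has a Borel version satisfying (2.4).*
3. *For almost every $x$, with $v=v(s,\bar X_s)$ in the integrand,*
$$
(\bar\Theta-\Theta)(t;t,x)=\int_t^T\mathbf E\big[\langle v,\Delta(t;s,\bar X_s)\rangle+\langle v,R(t;s)v\rangle\big]ds.\tag{3.1}
$$

*Proof.* The noise is additive, so the flow of $u$ is Lipschitz in the initial state with a deterministic constant. Hence
$$
|\Theta(\tau;t,x)-\Theta(\tau;t,x')|\le C(1+|x|+|x'|)|x-x'|.\tag{3.2}
$$
The same bound holds for the difference quotients of $\Theta$ in $\tau$.

(1) Take $w=u(t,x)+z$. Compare the state started at $x$ under $w$ with the state started at $x+\varepsilon B(t)z$ under $u$. By continuity of $u$ and $B$, their distance in $L^2$ is $O(\varepsilon)$ on $[t,t+\varepsilon]$ and $o(\varepsilon)$ at $t+\varepsilon$. Writing $R=R(t;t)$, we obtain from (3.2)
$$J(t;t,x;w\oplus_\varepsilon u)=\Theta(t;t,x+\varepsilon Bz)+\varepsilon\big(2\langle Ru,z\rangle+\langle z,Rz\rangle\big)+o(\varepsilon).$$
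By (2.1), the lower right derivative in the direction $Bz$ is at least $-2\langle Ru,z\rangle-\langle z,Rz\rangle$. Scaling $z$ removes the quadratic term.

Apply this to $z$ and to $-z$. On each line parallel to $Bz$, the locally Lipschitz function $\Theta(t;t,\cdot)$ has the stated derivative almost everywhere. That expression is continuous, so the formula holds everywhere.

(2) By (1), $\Delta(s;s,\cdot)=0$ almost everywhere. Now use (3.2) for the difference quotients in $\tau$, and set $\Delta=0$ on the exceptional set.

(3) Mollify $u$ in $x$ to obtain $u^\eta$. Its cost $\Theta^\eta$ solves the first two lines of (2.2) classically. So (2.5), with the control generated by $\bar u$, gives (3.1) for $u^\eta$.

As $\eta\to0$, we have $u^\eta\to u$ uniformly and $\Theta^\eta\to\Theta$ locally uniformly, with $|D\Theta^\eta|\le C(1+|x|)$. Thus for each $s$ the gradients converge locally weak-$*$. The variable $\bar X_s^{t,x}$ is an invertible linear function of $x$ plus a Gaussian vector that does not depend on $x$. We may therefore pass to the limit after integrating against a test function of $x$. ∎

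**Lemma 3.2.** *Let either $\kappa(t,s)=\kappa_0(s)$ with $0\le\kappa_0\in L^1(0,T)$, or $\kappa(t,s)=(s-t)^{-1/2}$. If*
$$
|v(t,x)|\le C\int_t^T\kappa(t,s)\,\big\|(1+|\bar X_s^{t,x}|)\,v(s,\bar X_s^{t,x})\big\|_2\,ds\tag{3.3}
$$
*for all $t<T$ and all $x$, then $v=0$.*

*Proof.* Start $\bar X$ at $(t_0,x)$ and set
$$N_n(t)=\Big\|\big(1+\max_{[t_0,t]}|\bar X|\big)^n\,v(t,\bar X_t)\Big\|_2.$$
The Markov property and Minkowski's inequality give $N_n(t)\le C\int_t^T\kappa(t,s)N_{n+1}(s)\,ds$. Since $v$ grows at most linearly, Gaussian moment bounds give $N_n\le[C(1+|x|+\sqrt n)]^{n+1}$.

Iterate $n$ times. In the first case the iterated integral of $\kappa$ is at most $\|\kappa_0\|_{L^1}^n/n!$, so $N_0(t_0)=0$. In the second case it equals $(\pi(T-t_0))^{n/2}/\Gamma(1+n/2)$. Then $N_0(t_0)=0$ whenever $T-t_0$ is below a constant independent of $x$, and we repeat the argument on successive intervals. ∎

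**Theorem 3.3.** *Let $\bar u$ be an affine equilibrium strategy for $\mu$. It is the only equilibrium strategy for $\mu$ if one of the following conditions holds.*

1. *$b(t)b(t)^\top\ge\lambda(t)I$, where $\lambda\ge0$ and $\int_0^T\lambda^{-r}dt<\infty$ for some $r>1/3$.*
2. *There is a constant $C$ such that every solution of $\dot\ell=-\hat A^\top\ell$ satisfies*
$$|B(t)^\top\ell(t)|^2\le C(s-t)^{-3}\int_t^s|b^\top\ell|^2,\qquad 0\le t<s\le T.$$

*Proof.* We first find a kernel $\kappa\ge C^{-1}$ as in Lemma 3.2 such that every solution $\ell$ satisfies
$$
(s-t)\,|B(t)^\top\ell(t)|\le C\kappa(t,s)\,\|b^\top\ell\|_{L^2(t,s)}.\tag{3.4}
$$
In case (2) take $\kappa=(s-t)^{-1/2}$. In case (1), Hölder's inequality gives $s-t\le(\int_t^s\lambda)^{1/4}(\int_t^s\lambda^{-1/3})^{3/4}$. Hence
$$(s-t)\Big(\int_t^s\lambda\Big)^{-1/2}\le\frac{C}{s-t}\int_t^s\lambda^{-1/3}.$$
Take for $\kappa_0$ one plus the Hardy–Littlewood maximal function of $\lambda^{-1/3}\mathbf 1_{[0,T]}$. It is integrable on $[0,T]$ because $3r>1$.

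Fix $z$. By (3.4) and the Riesz representation theorem, there is $\eta\in L^2(t,s)$ with
$$\langle B(t)z,\ell(t)\rangle=\int_t^s\langle\eta,b^\top\ell\rangle\quad\text{for all }\ell,\qquad\|\eta\|_{L^2}\le\frac{C\kappa(t,s)|z|}{s-t}.$$
The identity says that moving $x$ by $B(t)z$ has the same effect on $\bar X_s^{t,x}$ as adding $\int\eta$ to $W$. Let $f$ be a Borel function of polynomial growth. By the Cameron–Martin formula, the derivative of $\mathbf Ef(\bar X_s^{t,x})$ in the direction $B(t)z$ is $\mathbf E[f(\bar X_s)\int_t^s\langle\eta,dW\rangle]$. Its modulus is at most $\|\eta\|_{L^2}\|f(\bar X_s)\|_2$.

Apply this to the first term of (3.1). The factor $s-t$ in (2.4) cancels the denominator in the bound on $\eta$. The second term of (3.1) is locally Lipschitz in $x$, with slope at most $C\mathbf E|v(s,\bar X_s)|$, because $v$ is Lipschitz.

Let $M(t,x)$ denote the right side of (3.3), which is continuous in $x$. We have shown that
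$$|(\bar\Theta-\Theta)(t;t,x+Bz)-(\bar\Theta-\Theta)(t;t,x)|\le C|z|\int_0^1M(t,x+rBz)\,dr$$
for almost every $x$, and hence for every $x$. Let $z\to0$ and apply Lemma 3.1(1) to both strategies. This gives (3.3), so $v=0$. ∎

## 4 Non-uniqueness for a Model Equation

In this section time runs forward from the degenerate instant, and the notation is independent of the previous sections. For $\tau,t\in[0,S]$ and $y\in\mathbb R/2\pi\mathbb Z$, consider the following equation for $\theta(\tau;t,y)$:
$$
\begin{cases}\theta_t=\nu(t)\theta_{yy}+c(\tau,t)V_y-\alpha(t)V_y\theta_y+r(\tau,t)V_y^2,\\ V(t,y)=\theta(t;t,y),\qquad\theta(\tau;0,y)=0.\end{cases}\tag{4.1}
$$

**Assumption 4.1.** The real functions $c,\alpha,r$ are smooth, with $c(t,t)=0$, $c_\tau(0,0)\ne0$ and $\alpha(0)\ne0$. Moreover $\nu(t)=t^q\nu_0(t)$, where $q>3$ and $\nu_0$ is smooth and positive on $[0,S]$.

Replacing $y$ by $-y$ if necessary, we assume $c_\tau(0,0)>0$. Write (4.1) as $\mathcal D\theta=\mathcal N(\theta,\theta)$. Here $\mathcal D\theta=\theta_t-\nu\theta_{yy}-cV_y$, and $\mathcal N$ is the symmetric complex-bilinear form of the last two terms.

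We first show that $\mathcal D$ has a well-behaved inverse on sources that satisfy one scalar condition per frequency. We then meet these conditions by using products of waves of much higher frequency. A contraction argument gives an exact solution.

### 4.1 The Linear Equation

We regard the Fourier coefficients in $y$ as functions of $t$ with values in $\mathfrak B=C^2([0,S];\mathbb C)$, whose variable is $\tau$ and whose norm is $\|\cdot\|$. At frequency $n$, the equation $\mathcal D\theta=0$ is the linear ODE
$$\dot\xi=-n^2\nu\,\xi+in\,c(\cdot,t)\,\xi|_{\tau=t}$$
in $\mathfrak B$. Let $U_n(t,s)$ be its evolution operator. We take $n\ge n_0$, where $n_0$ is large. The constants in (4.2)–(4.8) and in Lemma 4.2 do not depend on $n$ or $n_0$.

For $\xi\in\mathfrak B$ and a time $t$, put
$$v_0=\xi|_{\tau=t},\quad v_1=\xi_\tau|_{\tau=t},\quad v_2=\xi_{\tau\tau},\qquad|\xi|_{n,t}=|v_0|+n^{-1/2}\big(|v_1|+\|v_2\|_\infty\big).$$
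Then $C^{-1}n^{-1/2}\|\xi\|\le|\xi|_{n,t}\le C\|\xi\|$. After the scalar factor $\exp(-n^2\int\nu)$ is removed, a solution satisfies
$$
\dot v_0=v_1,\qquad\dot v_1=in\,c_\tau(t,t)v_0+v_2|_{\tau=t},\qquad\dot v_2=in\,c_{\tau\tau}(\cdot,t)v_0.\tag{4.2}
$$
Consequently, for $0\le s\le t\le S$,
$$
|U_n(t,s)\xi|_{n,t}\le\exp\Big(C_0n^{1/2}(t-s)-n^2\int_s^t\nu\Big)|\xi|_{n,s}.\tag{4.3}
$$

Choose $S_0>0$ such that, on $[0,S_0]$, the function $m(t)=c_\tau(t,t)^{1/2}$ is positive and $\nu/m$ is strictly increasing. Let $\zeta_n=e^{i\pi/4}n^{1/2}$. On $[0,S_0]$ we use the coordinates
$$z_\pm=v_0\pm\frac{v_1}{\zeta_nm},\qquad z_0=\frac1{\zeta_n}\Big(v_2-\frac{c_{\tau\tau}(\cdot,t)}{m^2}\,v_1\Big).$$
They determine $\xi$, and $|z|=|z_+|+|z_-|+\|z_0\|_\infty$ is uniformly equivalent to $|\xi|_{n,t}$. By (4.2),
$$
\dot z_\pm=(\pm\zeta_nm-n^2\nu)z_\pm+O(|z|),\qquad\dot z_0=-n^2\nu z_0+O(|z|).\tag{4.4}
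$$

Put $\Psi_n(t)=\int_0^t(\zeta_nm-n^2\nu)$ and $\Phi_n=\operatorname{Re}\Psi_n$. On $[0,S_0]$, the function $\Phi_n$ increases up to a time $t_n$ and then decreases. The sequence $t_n$ is decreasing, and as $n\to\infty$,
$$
t_n\sim\text{const}\cdot n^{-3/(2q)},\qquad n^{-1/2}\dot\Phi_n(st_n)\to\frac{m(0)}{\sqrt2}(1-s^q),\tag{4.5}
$$
locally uniformly in $s\ge0$. Since $q>3$, the product $n^{1/2}t_n$ grows like a positive power of $n$.

Divide a solution of (4.4) by $e^{\Psi_n(t)-\Psi_n(s)}$. The three diagonal rates become $0$, $-2\zeta_nm$ and $-\zeta_nm$, all with nonpositive real part. Gronwall's inequality gives, for $s\le t\le S_0$,
$$
|z(t)|\le Ce^{\Phi_n(t)-\Phi_n(s)}|z(s)|,\qquad z_+(t)=e^{\Psi_n(t)-\Psi_n(s)}\big(z_+(s)+O((t-s)|z(s)|)\big).\tag{4.6}
$$
Let $\varphi_n$ be the solution with $(z_+,z_-,z_0)=(1,0,0)$ at time $0$. The same argument shows that
$$
\varphi_n(t)\ \text{ has coordinates }\ e^{\Psi_n(t)}\big((1,0,0)+O(t)\big),\qquad t\le S_0.\tag{4.7}
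$$
For $s\le t_n$, define a linear functional $\psi_n(s)$ by the first equality below. The second follows from (4.6).
$$
\psi_n(s)\xi=\frac{z_+(U_n(t_n,s)\xi)}{z_+(\varphi_n(t_n))}=e^{-\Psi_n(s)}\big(z_+(\xi)+O(t_n|\xi|_{n,s})\big).\tag{4.8}
$$
The coordinates in the quotient are taken at time $t_n$, and $z_+(\xi)$ is taken at time $s$.

We remove the amplified part of the evolution by setting
$$G_n(t,s)=\mathbf 1_{\{s\le t\}}U_n(t,s)-\mathbf 1_{\{t\ge n^{-1/2},\ s\le t_n\}}\,\varphi_n(t)\psi_n(s).$$
Let $|G_n(t,s)|$ be its operator norm from $|\cdot|_{n,s}$ to $|\cdot|_{n,t}$. By (4.5), we can fix $K\ge1$ such that $n^2\nu\ge2C_0n^{1/2}$ on $[Kt_n,S]$. We take $n_0$ so large that $n^{-1/2}\le t_n\le S_0/(2K)$.

**Lemma 4.2.** *For $n_0$ large, the following bounds hold.*

1. *If $s\le t$, then $|G_n(t,s)|\le C$.*
2. *If $s\le t$ and $t\ge2Kt_n$, then $|G_n(t,s)|\le C\exp(-n^2t^q(t-s)/C)$.*
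3. *If $s>t$, then $G_n(t,s)=0$ unless $n^{-1/2}\le t<s\le t_n$. In that case $|G_n(t,s)|\le Ce^{\Phi_n(t)-\Phi_n(s)}$.*

*Proof.* (1) For $t<n^{-1/2}$, use (4.3).

For $n^{-1/2}\le t\le t_n$, consider the solution $U_n(\cdot,s)\xi-\varphi_n(\cdot)\psi_n(s)\xi$ on $[s,t_n]$. Its coordinates satisfy $|z(s)|\le C|\xi|_{n,s}$ and $z_+(t_n)=0$. In (4.4), integrate $z_+$ backward from $t_n$, and integrate $z_-$ and $z_0$ forward from $s$. Since $\Phi_n$ increases on $[s,t_n]$, all integrating factors have modulus at most one. Thus $\sup|z|\le|z(s)|+Ct_n\sup|z|$, and the last term can be absorbed.

For $t>t_n$, we have $G_n(t,s)=U_n(t,s')G_n(s',s)$ with $s'=s\vee t_n$. The evolution is bounded on $[t_n,Kt_n]$ by (4.6), and after $Kt_n$ by (4.3).

(2) Use the same factorization with $s'=s\vee(t/2)$, and apply (4.3).

(3) This follows from (4.7) and (4.8). ∎

For $f=\sum_nf_n(t)e^{iny}$ and $n\ge n_0$, define
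$$\Lambda_n(f)=\int_0^{t_n}\psi_n(s)f_n(s)\,ds,\qquad(\mathcal Gf)_n(t)=\int_0^SG_n(t,s)f_n(s)\,ds.$$
We apply $\mathcal G$ only to real $f$. For $|n|<n_0$ we put $(\mathcal Gf)_n(t)=\int_0^tU_n(t,s)f_n(s)\,ds$, and for $n\le-n_0$ we define $(\mathcal Gf)_n$ by conjugation. By construction,
$$
\text{if }\Lambda_n(f)=0\text{ for all }n\ge n_0,\text{ then }\mathcal D\mathcal Gf=f\text{ and }\mathcal Gf|_{t=0}=0.\tag{4.9}
$$

For a small $\delta>0$, introduce the weight and the norms
$$\omega(t)=\exp\big(-\log^2(t\wedge\delta)\big),\qquad\|f\|_{\beta,k}=\sum_{n\in\mathbb Z}(1+|n|)^k\sup_{0<t\le S}\frac{\|f_n(t)\|}{\omega(t)^\beta}.$$
**All constants below are independent of $\delta$.** The weight is nondecreasing. For fixed $\varepsilon\in(0,1)$ and $M>0$, it satisfies
$$
\omega(t)^\varepsilon\le C_{\varepsilon,M}\,t^M,\qquad\omega(t^{1-\varepsilon})\le\omega(t)^{1-2\varepsilon}.\tag{4.10}
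$$
For $k\ge0$ we also have
$$
\|\mathcal N(\theta,\tilde\theta)\|_{\beta+\beta',k}\le C_k\|\theta\|_{\beta,k+1}\|\tilde\theta\|_{\beta',k+1},\qquad\|f\|_{\beta,k}\le\omega(\delta)\|f\|_{\beta+1,k}.\tag{4.11}
$$

**Lemma 4.3.** *Fix $\beta\ge1$ and $k\ge0$. For all sufficiently small $\delta$, depending on $\beta$ only,*
$$\|\mathcal Gf\|_{\beta-1,k+3/2}\le C\|f\|_{\beta,k},\qquad|\Lambda_n(f)|\le C\,\omega(n^{-1/2})^{\beta-1/2}\|f\|_{\beta,0}.$$

*Proof.* We claim that
$$
e^{\Phi_n(t)-\Phi_n(s)}\omega(s)^\beta\le C\omega(t)^{\beta-1/2}\qquad\text{for }n^{-1/2}\le t\le s\le t_n.\tag{4.12}
$$
Let $\varepsilon=1/(4\beta)$. The exponential is at most one. So the claim is clear if $t\ge\delta$, and it follows from (4.10) if $s\le t^{1-\varepsilon}$. Otherwise $t<\delta$ and $s>t^{1-\varepsilon}\ge4t$. By (4.5), $\dot\Phi_n\ge n^{1/2}/C$ on $[0,t_n/2]$. Therefore
$$\Phi_n(s)-\Phi_n(t)\ge\Phi_n(s/2)-\Phi_n(s/4)\ge n^{1/2}s/C\ge t^{-\varepsilon}/C.$$
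Since $\exp(-t^{-\varepsilon}/C)\le C\omega(t)^\beta$ for $t<\delta$, the claim follows.

The bound on $\Lambda_n$ follows from (4.8). Use the monotonicity of $\omega$ for $s\le n^{-1/2}$, and (4.12) with $t=n^{-1/2}$ for larger $s$.

For the bound on $\mathcal G$, suppose that $\|f_n(s)\|\le\omega(s)^\beta$. If $t\le2Kt_n$, then Lemma 4.2 and (4.12) give $|(\mathcal Gf)_n(t)|_{n,t}\le C\omega(t)^{\beta-1/2}$. In this range $n^2\le Ct^{-4q/3}\le C\omega(t)^{-1/2}$. If $t>2Kt_n$, then Lemma 4.2(2) gives the bound $Cn^{-2}t^{-q}\omega(t)^\beta$.

In both cases $|(\mathcal Gf)_n(t)|_{n,t}\le Cn^{-2}\omega(t)^{\beta-1}$. Passing to the norm of $\mathfrak B$ costs a factor $n^{1/2}$. For the finitely many modes $|n|<n_0$, the bound follows from the monotonicity of $\omega$. ∎

### 4.2 Interaction of High Frequencies

Let $j_0$ be a large integer. For $j\ge j_0$ put
$$p_j=2^j,\qquad s_j=t_{p_j},\qquad N_j=\lfloor s_j^{-2}/j\rfloor,\qquad\text{and take }\delta=s_{j_0}.$$
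By (4.5), $N_j$ increases to infinity and $N_j/p_j\to0$. The sets of integers
$$I_{j_0}=[n_0,N_{j_0}],\qquad I_j=(N_{j-1},N_j]\quad(j>j_0)$$
partition $\{n\ge n_0\}$. Waves of frequency close to $p_j$ will enforce the conditions in (4.9) for $n\in I_j$.

Choose $\eta>0$ with $(1+\eta)2^{-3/(2q)}<1-\eta$. Let $\chi\in C_c^\infty(1-\eta,1+\eta)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $1$, and put $\chi_j(t)=\chi(t/s_j)$. For $j_0$ large, the $\chi_j$ have disjoint supports, and
$$
\chi_j=0\ \text{ on }[0,t_n]\qquad\text{whenever }n\ge2p_j.\tag{4.13}
$$
For $n\in\{0\}\cup I_j$ define
$$w_{j,n}=\chi_j(t)\,e^{-\Phi_{p_j}(s_j)}\,\varphi_{p_j+n}(t)\,e^{i(p_j+n)y}.$$

Write $p=p_j$. On the support of $\chi_j$, uniformly in $n\le N_j$,
$$
\begin{aligned}|\Psi_{p+n}-\Psi_p|&\le C(np^{-1/2}s_j+np\,s_j^{q+1})\le C(p^{1/2}s_j)^{-1}\to0,\\|\Psi_n|&\le C(n^{1/2}s_j+n^2s_j^{q+1})\le C(j^{-1/2}+s_j^{q-3})\to0\end{aligned}\tag{4.14}
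$$
as $j\to\infty$. Only the derivative of the cutoff contributes to $\mathcal Dw_{j,n}$. So (4.5), (4.7) and (4.14) give
$$
\|w_{j,n}\|\le Cp^{1/2},\qquad\|\mathcal Dw_{j,n}\|\le Cp^{1/2}s_j^{-1}\exp(-p^{1/2}s_j/C).\tag{4.15}
$$

**Lemma 4.4.** *If first $n_0$ and then $j_0$ are chosen large, the numbers*
$$M_n=\Lambda_n\big(2\mathcal N(w_{j,n},\overline{w_{j,0}})\big),\qquad n\in I_j,\ j\ge j_0,$$
*satisfy $|M_n|\ge1$.*

*Proof.* Write $2\mathcal N(w_{j,n},\overline{w_{j,0}})=\xi(s)e^{iny}$ at time $s$, and put $E(s)=\chi_j(s)^2e^{2\Phi_p(s)-2\Phi_p(s_j)}$. By (4.7) and (4.14), both $\varphi_p$ and $\varphi_{p+n}$ satisfy
$$v_0=\tfrac12e^{\Psi_p}(1+o(1)),\qquad v_1=\tfrac12m(0)\zeta_pe^{\Psi_p}(1+o(1))$$
on the support of $\chi_j$. Their norms in $\mathfrak B$ are $O(p^{1/2}e^{\Phi_p})$. Here $o(1)$ tends to zero as $j\to\infty$, uniformly in $n\in I_j$.

The two $y$-derivatives in $\mathcal N$ contribute the factor $p(p+n)$. Hence $\xi|_{\tau=s}=O(p^2E)$, $\|\xi\|=O(p^{5/2}E)$, and
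$$\xi_\tau|_{\tau=s}=-\tfrac14\alpha(0)m(0)\,p^2(\zeta_p+\bar\zeta_p)\,E\,(1+o(1)).$$
The term containing $r$ is only $O(p^2E)$ and has been absorbed in the error, because $\zeta_p+\bar\zeta_p=\sqrt{2p}$.

Since $n=o(p)$, in the coordinates of frequency $n$ we get
$$z_+(\xi)=-\tfrac{\sqrt2}4\alpha(0)\,p^{5/2}\zeta_n^{-1}E\,(1+o(1)),\qquad|\xi|_{n,s}\le C|z_+(\xi)|.$$
Also because $n=o(p)$, the support of $\chi_j$ lies in $[0,t_n]$. By (4.8) and (4.14),
$$M_n=-\tfrac{\sqrt2}4\alpha(0)\,p^{5/2}\zeta_n^{-1}\int E(s)\big(1+o(1)+O(t_n)\big)\,ds.$$
Choose $n_0$, and then $j_0$, so that each error has modulus at most $1/4$. For $|s-s_j|\le p^{-1/2}$ we have $\chi_j=1$ and $|\dot\Phi_p|\le Cp^{1/2}$. Thus $\int E\ge p^{-1/2}/C$, and $|M_n|\ge p^{3/2}/C\ge1$. ∎

From now on $n_0$ is fixed. Choose **any** sequence $\sigma_j\in\{1,2\}$, $j\ge j_0$, and put $a_j=\sigma_j\,\omega(s_j)^{11}$. For real $f$, define
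$$Z=\sum_{j\ge j_0}2\operatorname{Re}(a_jw_{j,0}),\qquad\Sigma f=-\sum_{j\ge j_0}\sum_{n\in I_j}2\operatorname{Re}\Big(\frac{\Lambda_n(f)}{a_jM_n}\,w_{j,n}\Big).$$

**Lemma 4.5.** *For $j_0$ large and every $k\ge0$,*
$$
\|Z\|_{10,k}+\|\mathcal DZ\|_{29,k}\le C_k,\qquad\|\Sigma f\|_{15,k}+\|\mathcal D\Sigma f\|_{29,k}\le C_k\|f\|_{28,0}.\tag{4.16}
$$
*The constants do not depend on $j_0$ or on $(\sigma_j)$. Moreover,*
$$
\Lambda_n\big(\mathcal N(Z,Z)+2\mathcal N(Z,\Sigma f)+f\big)=0\qquad\text{for all }n\ge n_0.\tag{4.17}
$$

*Proof.* We have $e^{-Cj^2}\le\omega(s_j)\le e^{-j^2/C}$. So $p_j^M\omega(s_j)$ is summable for every $M$, and the exponential in (4.15) decays faster than every power of $\omega(s_j)$. On the support of $\chi_j$ we have $\omega(t)\ge p_j^{-C}\omega(s_j)$. These facts and (4.15) give the bounds on $Z$.

Let $n\in I_j$. If $j>j_0$, then $n^{-1/2}\le\sqrt j\,s_{j-1}\le s_j^{1-1/200}$. If $j=j_0$, then $\omega(n^{-1/2})\le\omega(\delta)=\omega(s_j)$. In both cases Lemma 4.3 and (4.10) give
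$$|\Lambda_n(f)|\le C\omega(s_j)^{27}\|f\|_{28,0}.$$
By Lemma 4.4, the coefficient of $w_{j,n}$ in $\Sigma f$ is therefore at most $C\omega(s_j)^{16}\|f\|_{28,0}$. There are at most $p_j$ such terms for each $j$, and (4.16) follows.

To prove (4.17), note that waves with different $j$ have disjoint time supports. On the support of $\chi_j$, the function $\mathcal N(Z,Z)$ has only the frequencies $0$ and $\pm2p_j$. The function $2\mathcal N(Z,\Sigma f)$ has only the frequencies $\pm n$ and $\pm(2p_j+n)$ with $n\in I_j$. By (4.13), the terms of frequency at least $2p_j$ contribute to none of the functionals. The term of frequency $n\in I_j$ contributes exactly $-\Lambda_n(f)$, by the definition of $M_n$. ∎

### 4.3 Exact Solutions

**Theorem 4.6.** *Under Assumption 4.1, equation (4.1) has a continuum of real smooth solutions that vanish to infinite order at $t=0$. The corresponding functions $\alpha V_y$ are not identically zero and are pairwise distinct.*

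*Proof.* (1) *Fixed point.* Let $\mathcal B$ be the set of real $f$ with continuous Fourier coefficients and $\|f\|_{28,0}\le1$. It is complete in this norm. For $f\in\mathcal B$ put
$$\varrho=\mathcal G\big(\mathcal N(Z,Z)+2\mathcal N(Z,\Sigma f)+f\big),$$
$$\mathcal Tf=2\mathcal N(Z,\varrho)+\mathcal N(\Sigma f+\varrho,\Sigma f+\varrho)-\mathcal D(Z+\Sigma f).$$
By (4.17), $\varrho$ is the ordinary Duhamel integral of its source, so its coefficients are $C^1$ in time. By (4.11) and (4.16), that source is bounded and Lipschitz in $f$ for the norm $\|\cdot\|_{20,0}$. By Lemma 4.3, the same holds for $\varrho$ in the norm $\|\cdot\|_{19,1}$.

The three terms of $\mathcal Tf$ thus carry the weight exponents $10+19$, $15+15$ and $29$. Hence
$$\|\mathcal Tf\|_{29,0}\le C,\qquad\|\mathcal Tf-\mathcal T\tilde f\|_{29,0}\le C\|f-\tilde f\|_{28,0}.$$
Lowering the exponent from $29$ to $28$ gains the factor $\omega(\delta)$, which tends to zero as $j_0\to\infty$. For $j_0$ large, $\mathcal T$ is therefore a contraction of $\mathcal B$.

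Let $f$ be its fixed point and put $\theta=Z+\Sigma f+\varrho$. By (4.9),
$$\mathcal D\theta=\mathcal D(Z+\Sigma f)+\mathcal N(Z,Z)+2\mathcal N(Z,\Sigma f)+f=\mathcal N(\theta,\theta).$$

(2) *Regularity.* We have $\|\theta\|_{10,1}\le C$ and $\varrho=\mathcal G\big(\mathcal N(\theta,\theta)-\mathcal D(Z+\Sigma f)\big)$. By (4.11), (4.16) and Lemma 4.3, a bound on $\|\theta\|_{10,k+1}$ gives a bound on $\|\theta\|_{10,k+3/2}$. So all $y$-derivatives of $\theta$ are continuous and are $O(t^M)$ for every $M$.

Given $V$, equation (4.1) is linear in $\theta$, and $\tau$ enters only through the source $cV_y+rV_y^2$. The Feynman–Kac formula then gives the same properties for all derivatives in $(\tau,y)$. The derivatives of $\nu$ have at most power singularities at $0$. Differentiating the equation therefore gives these properties for the time derivatives as well, by induction.

(3) *Distinctness.* By (4.7), and since $\|\Sigma f+\varrho\|_{15,0}\le C$, the $p_j$-th Fourier coefficient of $V(s_j,\cdot)$ has modulus
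$$\omega(s_j)^{11}\big(\tfrac12\sigma_j+O(s_j)+O(\omega(s_j)^4)\big).$$
For $j_0$ large, this number is nonzero and determines $\sigma_j$, and $\alpha(s_j)\ne0$. Hence different sequences $(\sigma_j)$ give different functions $\alpha V_y$. ∎

## 5 Non-affine Equilibria

We return to (1.1)–(1.2) and to the notation of Sections 2 and 3.

**Theorem 5.1.** *Let $b$ be independent of $\rho$. Suppose that for every $\mu$, equation (2.2) has a regular solution $\bar\Theta$ with strategy $\bar u=K(t)x+k(t)$ and with a defect $\bar\Delta(\tau;t)$ that is independent of $x$. Suppose that $K,k,\bar\Delta$ do not depend on $\mu$, that $A,B,K$ are smooth on $[0,T]$, and that $R,\bar\Delta$ are smooth on $[0,T]^2$.*

*Let $t_*\in(0,T)$, and let $\ell$ be a solution of $\dot\ell=-\hat A^\top\ell$ such that*
$$
\big\langle R(t_*;t_*)^{-1}B(t_*)^\top\ell(t_*),\ \partial_\tau\bar\Delta(t_*;t_*)\big\rangle\ne0,\tag{5.1}
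$$
$$
|b(t)^\top\ell(t)|^2=(t_*-t)^q\,\nu_1(t)\quad\text{on }[0,t_*],\tag{5.2}
$$
*where $q>3$ and $\nu_1$ is smooth and positive.*

*Then, for every $\gamma$, there is a continuum of equilibria $(\mu,u)$ with pairwise distinct curves $\mu$. Each of these strategies is non-affine and comes from a regular solution of (2.2). The difference $u-\bar u$ vanishes for $t\ge t_*$ and is bounded together with all its $x$-derivatives.*

*Proof.* (1) *The strategies.* Put $\vartheta(t)=\frac12R(t;t)^{-1}B^\top\ell$ and
$$\nu=\tfrac12|b^\top\ell|^2,\qquad c=-\langle\vartheta,\bar\Delta\rangle,\qquad\alpha=\langle B\vartheta,\ell\rangle,\qquad r=\langle\vartheta,R(\tau;t)\vartheta\rangle.$$
Condition (5.1) implies $B^\top\ell\ne0$ at $t_*$, so $\alpha(t_*)>0$. After the substitution $(\tau,t)\mapsto(t_*-\tau,t_*-t)$, these coefficients satisfy Assumption 4.1 with $S=t_*$.

Take a solution from Theorem 4.6, return to the original time variables, and extend it by zero for $t\ge t_*$. This gives a smooth function $\theta$ on $\{\tau\le t\}$, periodic in $y$, with
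$$
\theta_t+\nu\theta_{yy}+cV_y-\alpha V_y\theta_y+rV_y^2=0,\qquad V(t,y)=\theta(t;t,y).\tag{5.3}
$$
Given $\mu$, set
$$y^\mu(t,x)=\langle\ell(t),x\rangle-\int_0^t\big\langle\ell(s),\,B(s)k(s)+a(s,\mu(s))\big\rangle\,ds,$$
$$\Theta=\bar\Theta+\theta(\tau;t,y^\mu),\qquad u^\mu=\bar u-\vartheta\,V_y(t,y^\mu).$$
The last two lines of (2.2) hold for $(\Theta,u^\mu)$. The function $y^\mu$ is annihilated by $\partial_t+\langle Ax+B\bar u+a,D\rangle$. Hence the first line of (2.2) for $\Theta$, minus the same line for $\bar\Theta$, is exactly (5.3). So $\Theta$ is a regular solution, and $u^\mu$ is an equilibrium strategy for $\mu$ by Lemma 2.3. It is not affine, because at some time with $\alpha\ne0$ the function $V_y$ is periodic and nonconstant.

(2) *The distribution curve.* Take $X(0)$ with law $\gamma$ and solve
$$
dY=-\alpha(t)V_y(t,Y)\,dt+\langle b^\top\ell,dW\rangle,\qquad Y(0)=\langle\ell(0),X(0)\rangle.\tag{5.4}
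$$
Then solve the Lipschitz McKean–Vlasov equation (1.1) with the control $\bar u(t,X)-\vartheta V_y(t,Y)$, and let $\mu$ be its distribution curve. Itô's formula gives $y^\mu(t,X(t))=Y(t)$. The control therefore equals $u^\mu(t,X(t))$, and $(\mu,u^\mu)$ is an equilibrium.

(3) *Distinct curves.* Suppose that $V$ and $\tilde V$ lead to the same $\mu$. Then they lead to the same $y^\mu$, so the two solutions of (5.4) have the same marginal laws $\pi_t$. Subtracting the two Fokker–Planck equations gives
$$\partial_y\big(\alpha(V_y-\tilde V_y)\pi_t\big)=0.$$
A finite signed measure on $\mathbb R$ with zero derivative vanishes. For $0<t<t_*$, the law $\pi_t$ has full support, by (5.2) and Girsanov's theorem. Hence $\alpha V_y=\alpha\tilde V_y$, and Theorem 4.6 completes the proof. ∎

### 5.1 Noise Vanishing at One Instant

Let $h$ be a discount function, $t_*\in(0,T)$ and $q>0$. Consider the scalar problem
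$$
\begin{aligned}dX(t)&=[u(t)+a(t,\rho(t))]\,dt+|t-t_*|^{q/2}\,dW(t),\\
J(\tau;t,x;u)&=\mathbf E_{t,x}\Big[\int_t^Th(s-\tau)u(s)^2ds-2h(T-\tau)X(T)\Big],\end{aligned}\tag{5.5}
$$
where $a$ is any interaction allowed by Assumption 2.1. We assume that
$$
\dot h(T-t_*)\ne\dot h(0)\,h(T-t_*).\tag{5.6}
$$
Such a $t_*$ exists whenever $h$ is not exponential on $[0,T]$. For the hyperbolic discount, $\dot h(r)-\dot h(0)h(r)=r/(1+r)^2$, so every $t_*\in(0,T)$ qualifies.

**Theorem 5.2.** *Assume (5.6) and let $\gamma\in\mathscr P_2$. If $q\le3$, problem (5.5) has exactly one equilibrium. If $q>3$, it has a continuum of equilibria with pairwise distinct distribution curves.*

*Proof.* For every $\mu$, equation (2.2) has a regular solution $\bar\Theta$ that equals $-2h(T-\tau)x$ plus a function of $(\tau,t)$. Its strategy and defect are
$$\bar u=h(T-t),\qquad\bar\Delta(\tau;t)=2h(t-\tau)h(T-t)-2h(T-\tau).$$
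Solving (1.1) under $\bar u$ gives one equilibrium. With $\ell=1$, condition (5.1) is (5.6). So Theorem 5.1 settles the case $q>3$.

Now let $q\le3$. Let $(\mu,u)$ be any equilibrium and put $v=\bar u-u$. It suffices to prove that $v=0$. Theorem 3.3(1), applied on $[t_0,T]$ for each $t_0>t_*$, shows that $v=0$ on $[t_*,T]$. On the remaining interval that theorem does not cover $q=3$, so we treat the contribution of $\bar\Delta$ exactly.

(1) *The rest of the defect is small.* Let $X$ be the state under $u$ started at $(s,x)$, where $\tau\le s\le t_*$. Formula (2.5) for $\bar\Theta$ gives
$$(\Theta-\bar\Theta)(\tau;s,x)=\mathbf E\int_s^{t_*}\big[h(r-\tau)v(r,X_r)^2-\bar\Delta(\tau;r)v(r,X_r)\big]dr.$$
Hence $(\Theta-\bar\Theta)_x$ and its difference quotients in $\tau$ are bounded by $C(t_*-s)(1+|x|)$. By Lemma 3.1(1), $\Delta(\tau;s,\cdot)=\Theta_x(\tau;s,\cdot)-h(s-\tau)\Theta_x(s;s,\cdot)$, and likewise for $\bar\Delta$. Thus, for almost every $x$,
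$$
|\Delta(\tau;s,x)-\bar\Delta(\tau;s)|\le C(s-\tau)(t_*-s)(1+|x|).\tag{5.7}
$$

(2) *Gaussian estimates.* For $t<s\le t_*$, let $P_{t,s}f(x)=\mathbf Ef(\bar X_s^{t,x})$. This is a Gaussian convolution, so it commutes with $\partial_x$. Since $q\le3$, its variance satisfies $\sigma^2=\sigma(t,s)^2\ge(s-t)(t_*-t)^3/C$. It follows that
$$
(s-t)^2+(s-t)(t_*-s)\le C\sigma,\qquad\int_t^{t_*}\frac{s-t}{\sigma}\,ds\le C.\tag{5.8}
$$
The Hermite polynomial formula gives $|\partial_x^kP_{t,s}f(x)|\le\sqrt{k!}\,\sigma^{-k}\|f(\bar X_s)\|_2$.

Put $f(\tau,s)=(\Delta-\bar\Delta)(\tau;s)\,v(s)+h(s-\tau)v(s)^2$. Estimate its first term by (5.7) and (5.8). In the second term, let one derivative fall on $v^2$. For $t\le\tau\le s$ and $k\ge1$, this gives
$$
|\partial_x^kP_{t,s}f(\tau,s)|\le C\sqrt{k!}\,\sigma^{1-k}\,\|(1+|\bar X_s|)v(s,\bar X_s)\|_2.\tag{5.9}
$$

(3) *Iteration.* Differentiating (3.1) yields
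$$v(t)=-\frac12\int_t^{t_*}\partial_xP_{t,s}\big[\bar\Delta(t;s)v(s)+f(t,s)\big]ds.$$
Substitute this identity repeatedly into its first term. All integrals converge absolutely, by (5.8). The function $\bar\Delta$ is independent of $x$, so the operators compose to $\partial_x^kP_{t,s}$.

The $k$-th term containing $f$ has $k-1$ factors $\bar\Delta$. Their product has integral at most $C^k(s-t)^{2k-2}/(2k-2)!$ over the intermediate times. By (5.8) and (5.9), this term is bounded by
$$\frac{C^k\sqrt{k!}}{(2k-2)!}\int_t^{t_*}\|(1+|\bar X_s|)v(s,\bar X_s)\|_2\,ds.$$
The remainder after $k$ steps is at most
$$\frac{C^k\sqrt{k!}}{(2k-1)!}\int_t^{t_*}\frac{s-t}{\sigma}\,\|v(s,\bar X_s)\|_2\,ds,$$
which tends to zero. Summing over $k$ gives (3.3) with $\kappa=1$. By Lemma 3.2, $v=0$. ∎

**Remark 5.3.** Given $0<r<1/3$, choose $3<q<1/r$. Then $\lambda(t)=|t-t_*|^q$ satisfies $\int_0^T\lambda^{-r}dt<\infty$. Yet step (1) in the proof of Theorem 5.1 gives a continuum of equilibrium strategies for each $\mu$. Thus the exponent $1/3$ in Theorem 3.3 cannot be lowered.

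### 5.2 Strongly Dissipative Hypoelliptic Case

The same degeneracy can occur with constant coefficients. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Define the matrix $N$ by $Ne_i=e_{i+1}$ for $i<d$ and $Ne_d=0$. Let $L\ge2$, let $W$ be scalar, and let $h$ be hyperbolic. Consider
$$
dX(t)=[(N-LI)X(t)+u(t)+e_d]\,dt+e_1\,dW(t),\tag{5.10}
$$
with $g=0$ and the weights
$$
\begin{gathered}R(\tau;t)=h(t-\tau)I,\qquad G(\tau)=L^{-1}h(T-\tau)I,\\
Q(\tau;t)=h(t-\tau)\big[(2+L^{-2})I-L^{-1}(N+N^\top)\big]-L^{-1}\dot h(t-\tau)I.\end{gathered}\tag{5.11}
$$
The pair $(A,b)=(N-LI,e_1)$ satisfies the Kalman rank condition, so the noise is hypoelliptic. All eigenvalues of $A$ equal $-L$, and $\langle Ax,x\rangle\le-(L-1)|x|^2$. The weights are bounded uniformly in $L$, and $Q\ge R\ge h(T)I$.

**Theorem 5.4.** *Let $T>0$, $L\ge2$ and $\gamma\in\mathscr P_2$. If $d\le2$, problem (5.10)–(5.11) has exactly one equilibrium. If $d\ge3$, it has a continuum of equilibria with smooth strategies and pairwise distinct distribution curves.*

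*Proof.* Put $L_1=L+L^{-1}$, $\hat A=N-L_1I$, and
$$p(\tau;t)=L^{-1}\int_t^Th(s-\tau)\,e^{\hat A^\top(s-t)}e_d\,ds.$$
We look for a solution of (2.2) of the form
$$\bar\Theta=L^{-1}h(t-\tau)|x|^2+2\langle p(\tau;t),x\rangle+\eta(\tau;t),\qquad\bar u=-L^{-1}x-p(t;t).$$
The quadratic terms cancel by (5.11). The linear terms reduce to $p_t+\hat A^\top p+L^{-1}h(t-\tau)e_d=0$, which holds. The constant terms determine $\eta$. The defect is
$$\bar\Delta(\tau;t)=2p(\tau;t)-2h(t-\tau)p(t;t).$$
It is smooth, independent of $x$, and zero for $\tau=t$. Thus $\bar\Theta$ is regular and $\bar u$ gives an equilibrium.

Let $d=2$. Every solution of $\dot\ell=-\hat A^\top\ell$ satisfies
$$b^\top\ell(r)=e^{L_1(r-t)}\big(\ell_1(t)-(r-t)\ell_2(t)\big).$$
Hence $\int_t^s|b^\top\ell|^2\ge(s-t)^3|\ell(t)|^2/C$, and Theorem 3.3(2) gives uniqueness. For $d=1$, use Theorem 3.3(1).

Let $d\ge3$. Choose any $t_*\in(0,T)$ and take $\ell(t)=e^{\hat A^\top(t_*-t)}e_d$. Then
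$$b^\top\ell(t)=e^{-L_1(t_*-t)}\frac{(t_*-t)^{d-1}}{(d-1)!},$$
so (5.2) holds with $q=2d-2\ge4$. Moreover,
$$\langle e_d,\partial_\tau\bar\Delta(t_*;t_*)\rangle=-\frac2L\int_0^{T-t_*}\frac{r\,e^{-L_1r}}{(1+r)^2}\,dr\ne0,$$
which is (5.1). So Theorem 5.1 applies. The strategies are smooth in $(t,x)$ because $y^\mu$ is smooth here. ∎

**Remark 5.5.** With $F=H=0$, these data satisfy Assumptions 5.1 and 5.5 of [MZ], with dissipation rate $L_0=L$. The bounds on $B,a,b,Q,R,G$ do not depend on $L$. Hence the uniqueness assertion of [MZ, Theorem 5.7] does not extend from affine strategies to the whole admissible class, for any dissipation threshold that depends only on $T$, $d$ and those bounds. The new solutions of (2.2) have bounded Hessians, so requiring a bounded Hessian, as in [MZ, Assumption 4.3], does not exclude them.

## 6 Concluding Remarks

The Riccati method produces an affine equilibrium without any condition on the noise, but uniqueness among Lipschitz strategies depends on the noise. In the scalar problem (5.5), the squared volatility may vanish to order three and no faster. In the chain (5.10), the noise may pass through one integration but not two. Multiplicity occurs on every horizon and even without interaction, so no smallness or monotonicity condition that allows zero interaction can exclude it.

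The results have three limitations. The construction requires the defect of the affine equilibrium to be independent of the state, and we do not treat general quadratic weights, for which the defect is affine in the state. The constructed equilibria are small perturbations of the affine one, and we do not describe the whole set of equilibria. Finally, although the endpoint $q=3$ is settled in Theorem 5.2, the endpoint $r=1/3$ of Theorem 3.3 remains open.
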